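\documentclass{amsart}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title[Near-Optimal Rates for Parallel Block Gossip]{Keeping to One Lane: Near-Optimal Rates for Parallel Block Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In parallel block gossip, each round splits a network into disjoint connected clusters of at most $M$ nodes, and every cluster averages its values. For every connected network with $n$ nodes and every $2\le M\le n$, we determine the largest spectral gap of such a protocol within a factor $O(\log^3 n)$. Up to this factor, it equals the largest gap of an overlay network routed along paths of at most $M$ nodes with node congestion at most $M$. Requiring simultaneous clusters to be disjoint therefore costs at most this factor. We also prove a Cheeger inequality: if the vertex expansion is $\psi$, the optimal gap lies between $\Omega(\min\{1,M\psi\}^2/\log^3 n)$ and $\min\{1,M\psi/2\}$. In particular, for $M\ge 1/\psi$, clusters sampled from a distribution designed for the network reduce the mean squared error by a factor $\varepsilon$ in $O(\log^3 n\log(1/\varepsilon))$ rounds. For every $M$, any schedule needs at least $1/(M\psi)$ rounds to halve the error in the worst case.
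\end{abstract}

\maketitle

\section{Introduction}

Suppose that each node of a network holds a number, and that all nodes want to know the mean of these numbers. \emph{Gossip} protocols solve this \emph{average consensus} problem by repeated local averaging~\cite{boyd}. In \emph{block gossip}~\cite{lr16,lr19}, a set of edges is activated in each round, and every connected component of the activated subgraph replaces its values by their average. We call these components \emph{clusters}. The cluster size measures the coordination that a round requires: a cluster of $M$ nodes can gather its sum and return the average along a spanning tree with $2(M-1)$ messages.

Haddock, Jarman and Yap~\cite{hjy} analyzed block gossip through the block Kaczmarz method. Their analysis allows a block to consist of many disjoint clusters working at once, and they point out that the rate depends on a careful choice of blocks. This raises a design question. \emph{Given a network and a bound $M$ on the cluster size, how fast can block gossip be?}

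The bound in~\cite{hjy} cannot answer this. Whatever the blocks, the relative decrease per round that it certifies is at most half the algebraic connectivity. On a path with $n$ nodes this is $O(n^{-2})$, although a single large cluster reaches consensus at once. For $M=2$ the question is essentially the fastest mixing Markov chain problem, which is well understood~\cite{bdx,otz,klt,jpv}.

For larger $M$ there is a new obstacle: long clusters get in each other's way. On a square grid, averaging over the union of a random row and a random column is an efficient use of messages. But any two such clusters intersect, so they must be executed one at a time. On the grid one can use parallel rows and parallel columns instead. We show that a replacement of this kind exists on every network, at a polylogarithmic cost.

\subsection{Contributions}

We make three contributions, all valid for arbitrary connected networks.
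\begin{itemize}
\item We determine the optimal spectral gap of parallel block gossip within a factor $O(\log^3 n)$, for every cluster size $M\le n$. As a consequence, every asynchronous protocol with overlapping clusters is matched, within this factor, by a parallel one with the same bound on cluster size.
\item We prove a Cheeger inequality for each cluster size. Up to polylogarithmic factors, it identifies the inverse vertex expansion as the smallest cluster size that allows consensus in polylogarithmically many rounds.
\item We prove the rounding theorem behind both results. It converts a fractional system of crossing paths into disjoint connected clusters that capture nearly as much of the variance of a given vector.
\end{itemize}
Our protocols are designed with knowledge of the network, but not of the node values. Their clusters are general trees, not necessarily paths. We do not give a distributed procedure for finding them.

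\subsection{Organization}

Section~\ref{subsec:notation} fixes notation, Section~\ref{subsec:main} states the results, and Section~\ref{subsec:related} discusses earlier work. The rounding theorem is proved in Section~\ref{sec:rounding}. Section~\ref{sec:convergence} derives the optimal rate from it, and Section~\ref{sec:expansion} proves the Cheeger inequality. Section~\ref{sec:examples} tests the bounds on four families of networks.

\subsection{Notation and Definitions}\label{subsec:notation}

Throughout, $\G=(\V,\mathcal{E})$ is a connected undirected graph with $n\ge2$ nodes, and $M\ge2$ is an integer. Logarithms are natural unless a base is shown. The letter $C$ denotes a positive absolute constant that may change from line to line. The initial values are $\ve c=\ve c_0$, the values after $k$ rounds are $\ve c_k$, and $\ve c^*$ is the constant vector with the same mean. For a positive semidefinite $\ve B$ with $\ve B\ve 1=\ve 0$, we write $\lambda_2(\ve B)$ for its smallest eigenvalue on $\ve 1^\perp$.

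For $f:\V\to\R^p$ and a nonempty $S\subseteq\V$, let $\bar f_S$ be the mean of $f$ on $S$, and put
\begin{equation}\label{eq:var}
\Var_S(f)=\sum_{v\in S}\norm{f(v)-\bar f_S}^2=\frac1{|S|}\sum_{\{u,v\}\subseteq S}\norm{f(u)-f(v)}^2 .
\end{equation}
We abbreviate $\Var_\V$ to $\Var$, and we identify functions $x:\V\to\R$ with vectors. The quadratic form $\Var_S(x)$ is given by an orthogonal projection $\ve P_S$. Averaging on $S$ is multiplication by $\ve I-\ve P_S$.

\begin{definition}
An \emph{$M$-packing} is a family $\tau$ of disjoint node sets, each of which has at most $M$ nodes and induces a connected subgraph. We put $\ve P_\tau=\sum_{S\in\tau}\ve P_S$ and
\[
\gamma_M=\max\lambda_2(\E\,\ve P_\tau),\qquad I_M(f)=\max_\tau\sum_{S\in\tau}\Var_S(f).
\]
The first maximum is over probability distributions on $M$-packings, and the second is over $M$-packings.
\end{definition}

A round of \emph{parallel block gossip} is the update $\ve c_k=(\ve I-\ve P_{\tau_k})\ve c_{k-1}$ for an $M$-packing $\tau_k$. This is the update of~\cite{hjy} for a block made of spanning trees of the clusters. Since $\ve P_\tau$ is an orthogonal projection, independent samples from an optimal distribution give
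\begin{equation}\label{eq:rate}
\E\norm{\ve c_k-\ve c^*}^2\le(1-\gamma_M)^k\norm{\ve c-\ve c^*}^2 .
\end{equation}
Conversely, every schedule that is independent of the values needs at least $1/(8\gamma_M)$ rounds to halve the mean squared error in the worst case (Proposition~\ref{prop:oblivious}). So $1/\gamma_M$ is the optimal halving time for such schedules, up to a constant factor.

\begin{definition}
An \emph{$M$-overlay} assigns weights $w_\pi\ge0$ to the simple paths $\pi$ of $\G$ that have between $2$ and $M$ nodes, so that every node $v$ satisfies
\[
\sum_{\pi:\ v\text{ is an end of }\pi}w_\pi\le1\quad\text{(end load)},\qquad \sum_{\pi\ni v}w_\pi\le M\quad\text{(congestion)}.
\]
If $u_\pi,v_\pi$ are the ends of $\pi$, the \emph{energy} of $x:\V\to\R$ is $x^\top\ve L_wx=\sum_\pi w_\pi(x(u_\pi)-x(v_\pi))^2$. Maximizing over $M$-overlays, we put
\[
\rho_M=\max_w\lambda_2(\ve L_w),\qquad R_M(x)=\max_w\,x^\top\ve L_wx .
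\]
\end{definition}

An overlay describes pairwise gossip between distant nodes, whose messages are relayed along paths that may cross freely. For $M\le n$, the number $\rho_M$ is the value of a semidefinite program of polynomial size. Indeed, the paths starting at each node can be encoded as a flow in an $M$-layer copy of $\G$, and erasing loops from the resulting walks increases no load.

Let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. The \emph{vertex expansion} is
\[
\psi=\min_{1\le|S|\le n/2}\frac{|\partial S|}{|S|},\qquad\text{and it satisfies}\qquad \frac1{\lfloor n/2\rfloor}\le\psi\le2 .
\]
Finally, let $b_M\ge2$ be the largest number of nodes in a ball of radius $M-1$, and put
\[
\Lambda_M=(\log M)^2\log b_M .
\]
Note that $\Lambda_M\le\log^3n$ whenever $M\le n$.

\subsection{Main Results}\label{subsec:main}

Our first result says that congestion and path length are, up to logarithms, the only obstacles to fast parallel block gossip.

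\begin{theorem}\label{thm:main}
For every connected graph and every $M\ge2$,
\[
\frac{\rho_M}{C\Lambda_M}\le\gamma_M\le\rho_M .
\]
\end{theorem}

\begin{corollary}\label{cor:async}
Let $\G$ be connected.
\begin{enumerate}
\item Suppose that connected sets $S$ of at most $M$ nodes are averaged asynchronously at rates $r_S\ge0$, where $\sum_{S\ni v}r_S\le1$ for every node $v$. Let $\lambda=\lambda_2(\sum_Sr_S\ve P_S)$ be the spectral gap of this protocol. Then $\gamma_M\ge\lambda/(C\Lambda_M)$.
\item For $2\le M\le K\le n$,
\[
\frac{\min\{1,(K/M)\gamma_M\}}{C\log^3n}\le\gamma_K\le C\log^3n\cdot\Big(\frac KM\Big)^2\gamma_M .
\]
\end{enumerate}
\end{corollary}

Thus, up to logarithms and until the gap saturates, enlarging the clusters gives a speedup between linear and quadratic. Our second result bounds the gap in terms of bottlenecks.

\begin{theorem}\label{thm:cheeger}
For every connected graph and every $M\ge2$,
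\[
\frac{\min\{1,M\psi\}^2}{C\Lambda_M}\le\gamma_M\le\min\Big\{1,\frac{M\psi}2\Big\}.
\]
\end{theorem}

For $M=2$ this is the known Cheeger inequality for the fastest mixing Markov chain~\cite{otz,klt,jpv}, including its logarithmic dependence on the maximum degree. For $M=2$ the two sides can differ by a factor $1/\psi$. They approach each other as $M$ grows, and agree up to logarithms at $M\approx1/\psi$.

\begin{corollary}\label{cor:rounds}
Let $\G$ be connected and $M\ge2$.
\begin{enumerate}
\item If $M\ge1/\psi$, there is a distribution on $M$-packings for which independent sampling gives
\[
\E\norm{\ve c_k-\ve c^*}^2\le\Big(1-\frac1{C\log^3n}\Big)^k\norm{\ve c-\ve c^*}^2\quad\text{for all }\ve c .
\]
\item For every $M$ there is a nonconstant $\ve c$ such that every sequence of $M$-packings, even one chosen with knowledge of the values, satisfies
\[
\norm{\ve c_k-\ve c^*}\ge\Big(1-\frac{kM\psi}2\Big)\norm{\ve c-\ve c^*}.
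\]
\end{enumerate}
\end{corollary}

The lower bounds on $\gamma_M$ all come from the following statement about a single real vector.

\begin{theorem}[Rounding]\label{thm:rounding}
For every connected graph, every $M\ge2$ and every $x:\V\to\R$,
\[
I_M(x)\ge\frac{R_M(x)}{C\log^2M}.
\]
\end{theorem}

\begin{remark}
No bound on the degrees is assumed, and the loss in Theorem~\ref{thm:rounding} does not depend on $n$. The clusters produced need not join the same pairs of nodes as the overlay. This freedom is essential, since prescribed pairs on a grid may admit a large fractional routing but almost no disjoint paths~\cite{gvy}.
\end{remark}

\begin{remark}
The method of~\cite{hjy} samples uniformly from a list of $d$ blocks, and a short list suffices here. Draw $d=\lceil8\gamma_M^{-1}\log n\rceil$ packings from an optimal distribution. By the matrix Chernoff bound~\cite{tropp}, their average projection has gap below $\gamma_M/2$ with probability at most $(n-1)e^{-d\gamma_M/8}<1$. In Corollary~\ref{cor:rounds}(1) this gives $d=O(\log^4n)$. Randomness can also be removed. Summing~\eqref{eq:rate} over an orthonormal basis of $\ve 1^\perp$ shows that, for each $k$, some fixed sequence of $k$ packings gives $\norm{\ve c_k-\ve c^*}^2\le n(1-\gamma_M)^k\norm{\ve c-\ve c^*}^2$ for all $\ve c$.
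\end{remark}

\subsection{Related Work}\label{subsec:related}

\textbf{Block and path gossip.} Boyd et al.~\cite{boyd} related asynchronous and synchronous pairwise gossip to a spectral gap. Loizou and Richt\'arik~\cite{lr16,lr19} identified block gossip with block Kaczmarz, and bounded its error by the gap of the mean projection, as in~\eqref{eq:rate}. Haddock, Jarman and Yap~\cite{hjy} gave explicit rates for matchings, paths, cliques and disjoint unions of connected subgraphs. Gossip over a routed overlay is the idea of geographic gossip~\cite{geo}. B\'en\'ezit et al.~\cite{path} showed that averaging along whole routes needs an optimal number of messages on grids and random geometric graphs on the torus. They activate one route at a time and do not consider delay. Nokleby et al.~\cite{nokleby} raise the possibility of simultaneous path averages. We know of no earlier determination of $\gamma_M$ on general graphs for growing $M$.

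\textbf{Fastest mixing Markov chains.} The number $\rho_2$ is the best spectral gap of a symmetric Markov chain on $\G$, in the problem introduced by Boyd, Diaconis and Xiao~\cite{bdx}. Roch~\cite{roch} bounded it by $O(\psi)$. Olesker-Taylor and Zanetti~\cite{otz} proved the lower bound $\Omega(\psi^2/\log n)$. Kwok, Lau and Tung~\cite{klt} and Jain, Pham and Vuong~\cite{jpv} replaced $\log n$ by the logarithm of the maximum degree. Our Lemma~\ref{lem:dimension} adapts their use of duality and Gaussian projection. For $M=2$, rounding amounts to finding a heavy matching. The main new work in this paper is the rounding for larger $M$.

\textbf{Flows and routing.} Overlays with a large gap are a form of the expander flows of Arora, Rao and Vazirani~\cite{arv}. Projecting to a line and then solving a single-commodity flow problem is the strategy of Khandekar, Rao and Vazirani~\cite{krv}. Congestion and path length govern packet routing when nodes may store and forward messages~\cite{lmr}. A gossip cluster cannot do this, since it overwrites the value of every node it uses. To remove the crossings we rely on a theorem on confluent flows by Chen et al.~\cite{confluent}.

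\section{Rounding an Overlay}\label{sec:rounding}

We prove Theorem~\ref{thm:rounding} by treating one scale of value differences at a time. At a fixed scale, the overlay becomes a flow between two sets of nodes whose values are separated. We turn this flow into disjoint trees that contain many nodes of both sets. These trees have small diameter but may be very large, so we then extract small clusters from them. Finally, we combine the scales.

\subsection{Rescaling overlays}

The first lemma will let us change the cluster size.

\begin{lemma}\label{lem:rescale}
Let $2\le M\le K$. For every $K$-overlay $w$ there is an $M$-overlay $w'$ with $\ve L_{w'}\succeq\frac1{20}(M/K)^2\,\ve L_w$.
\end{lemma}

\begin{proof}
Put $q=M-1\ge M/2$. Cut each path $\pi=v_0v_1\cdots v_\ell$ at those interior nodes whose index lies in a uniformly random residue class modulo $q$. This gives at most $\ell/q+2\le4K/M$ segments, each with at most $M$ nodes. Give each possible segment the weight $\frac M{5K}w_\pi$ times the probability that it occurs, and sum over $\pi$ to obtain $w'$.

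An interior node is a cut point with probability $1/q$, and is then an end of two segments. So the end load of $w'$ is at most $\frac M{5K}(1+2K/q)\le1$, and its congestion is at most $\frac M{5K}\cdot2K\le M$. By Cauchy--Schwarz, the squared increments of any $x$ along the segments of $\pi$ sum to at least $\frac M{4K}(x(v_0)-x(v_\ell))^2$. The claim follows.
\end{proof}

\subsection{From flows to disjoint trees}

Let $A,B\subseteq\V$ be disjoint, and let $D$ be a directed graph on $\V$. A \emph{flow} from $A$ to $B$ consists of nonnegative arc values, a supply in $[0,1]$ at each node of $A$, and a demand in $[0,1]$ at each node of $B$, subject to conservation. The \emph{throughput} $\theta(v)$ is the supply plus the inflow at $v$, which equals the demand plus the outflow. The \emph{value} of the flow is its total supply. The flow has \emph{capacity $h$} if $\theta(v)\le h$ for all $v$. By the max-flow min-cut theorem, the largest value at capacity $h$ is
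\begin{equation}\label{eq:mincut}
F(h)=\min\big(|A_0|+|B_0|+h|Z|\big).
\end{equation}
The minimum is over $A_0\subseteq A$, $B_0\subseteq B$ and $Z\subseteq\V$ such that every directed path from $A\setminus A_0$ to $B\setminus B_0$ contains a node of $Z$.

A flow is \emph{confluent} if all the flow leaving any node uses a single arc. Chen et al.~\cite{confluent} proved that if given node demands can be routed to a set of sinks with node congestion at most $h$, then a confluent flow of congestion at most $h$ routes a third of the total demand. We use this theorem in the following form.

\begin{fact}[\cite{confluent}]\label{fact:confluent}
Consider a directed graph with nonnegative node masses $\mu$ and a set $Z$ of nodes without outgoing arcs. Suppose that all the mass can be routed to $Z$ by a splittable flow in which each node carries at most $h$, including its own mass. Then there are node-disjoint trees $T_z$, $z\in Z$, with $T_z$ directed toward $z$, such that
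\[
\sum_{z\in Z}\min\{h,\mu(T_z)\}\ge\frac13\sum_v\mu(v).
\]
\end{fact}

This fact gathers mass at given roots. We need trees that gather mass from both $A$ and $B$, so we must first find roots that separate the two gathering problems.

\begin{proposition}\label{prop:trees}
Let $A,B\subseteq\V$ be disjoint, and suppose that an $M$-overlay has total weight $\Phi>0$ on paths with one end in $A$ and the other in $B$. Then there are an integer $1\le m\le M$ and node-disjoint trees $T_1,\dots,T_N$ in $\G$ such that
\begin{enumerate}
\item each tree contains at least $m$ nodes of $A$ and at least $m$ nodes of $B$;
\item every path in each tree has at most $4M$ nodes;
\item $Nm\ge\Phi/(C\log M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: an acyclic graph with only short paths.} Direct each edge of $\G$ both ways. Orienting the given paths from $A$ to $B$ yields a flow of capacity $M$ and value $\Phi$, with $\sum_v\theta(v)\le M\Phi$. Among all flows of capacity $M$, choose one that maximizes
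\[
2M\cdot\text{value}-\sum_v\theta(v).
\]
The maximum is at least $M\Phi$, so the chosen flow has value at least $\Phi/2$. Let $D$ consist of the arcs on which it is positive.

The graph $D$ is acyclic, since cancelling flow around a cycle would increase the objective. By conservation, every directed path in $D$ with at least one arc extends to a path $\pi$ from a node of positive supply to a node of positive demand. Removing a small amount $\epsilon$ of flow along $\pi$ changes the objective by $\epsilon(|\pi|-2M)$, where $|\pi|$ counts nodes. Hence every directed path in $D$ has at most $2M$ nodes. From now on, all flows are in $D$.

\emph{Step 2: a large saturated separator.} For each $h$, fix a minimizer in~\eqref{eq:mincut} and call its third set $Z_h$. Using this minimizer at capacity $2h$ gives
\[
F(2h)\le F(h)+h|Z_h| .
\]
At $h=1/2$ the minimizer has $A_0=B_0=\emptyset$, because moving a node from either set into $Z$ lowers the cost. Thus $F(1/2)=\frac12|Z_{1/2}|$.

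Let $J=\lceil\log_2M\rceil$, so that $F(2^J)\ge\Phi/2$. Summing the displayed inequality over $h=\frac12,1,\dots,2^{J-1}$, we find one such $h$ with
\begin{equation}\label{eq:Z}
h|Z_h|\ge\frac{\Phi}{2(J+2)} .
\end{equation}
Fix this $h<M$ and its minimizer $(A_0,B_0,Z)$.

Decompose a maximum flow of capacity $h$ into weighted paths. For each path, count its nodes in $Z$, add one if it starts in $A_0$, and add one if it ends in $B_0$. Each count is at least one, while the weighted sum of the counts is at most $|A_0|+|B_0|+h|Z|=F(h)$. Therefore each count equals one, and each $z\in Z$ carries exactly $h$.

Keep only the paths that meet $Z$, and split each at its unique node of $Z$. Let $U^-$ be the set of nodes that occur strictly before $Z$ on these paths, and $U^+$ the set of nodes that occur strictly after. These sets are disjoint. A common node would give a directed path from $A\setminus A_0$ to $B\setminus B_0$ that avoids $Z$.

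\emph{Step 3: gathering on both sides.} Apply Fact~\ref{fact:confluent} to the directed graph formed by the initial parts of the paths, where $\mu(v)$ is the weight starting at $v$. The total mass is $h|Z|$. We obtain disjoint trees $T_z^-\subseteq U^-\cup\{z\}$. The trees of mass less than $h/6$ contribute at most $h|Z|/6$ to the sum in Fact~\ref{fact:confluent}. So the set $Z'$ of roots with $\mu(T_z^-)\ge h/6$ has size at least $|Z|/6$. Since $\mu\le1$ and $\mu$ is supported on $A$, each of these trees contains at least $m=\lceil h/6\rceil$ nodes of $A$.

Now repeat the argument for the reversed final parts of the paths through $Z'$. It gives a set $Z''\subseteq Z'$ of size at least $|Z'|/6$, and disjoint trees $T_z^+\subseteq U^+\cup\{z\}$, $z\in Z''$, each with at least $m$ nodes of $B$.

Since $U^-\cap U^+=\emptyset$, the unions $T_z^-\cup T_z^+$, $z\in Z''$, are disjoint trees. Every node of such a tree is joined to its root by a directed path of $D$ inside the tree, which proves (2). Finally, $|Z''|m\ge h|Z|/216$, so~\eqref{eq:Z} proves (3).
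\end{proof}

\subsection{From trees to small clusters}

We will use the following inequality. If $Q,Y\subseteq S$ are nonempty, and not necessarily disjoint, then
\begin{equation}\label{eq:two}
\Var_S(x)\ge\max\big\{|Q|(\bar x_Q-\bar x_S)^2,\ |Y|(\bar x_Y-\bar x_S)^2\big\}\ge\tfrac14\min\{|Q|,|Y|\}\,(\bar x_Q-\bar x_Y)^2 .
\end{equation}

\begin{lemma}\label{lem:chop}
Let $1\le m\le M$ be an integer, let $\eta>0$, and let $T$ be a tree in $\G$ whose paths have at most $4M$ nodes. Suppose that for every $t\in\R$, at least $m$ nodes of $T$ satisfy $|x(v)-t|\ge\eta$. Then there are a $6M$-packing $\tau$ inside $T$ and integers $1\le s(S)\le m$, $S\in\tau$, such that
\[
\Var_S(x)\ge\frac{s(S)\eta^2}{64}\quad\text{for all }S\in\tau,\qquad\text{and}\qquad\sum_{S\in\tau}s(S)\ge\frac m3 .
\]
\end{lemma}

\begin{proof}
Root $T$. Repeatedly choose a deepest node $z$ whose remaining subtree has at least $m$ nodes, and remove that subtree as a \emph{region} with \emph{center} $z$. At the end, fewer than $m$ nodes remain. If there are any, they form a connected set adjacent to the last center, and we add them to the last region.

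The regions partition $T$. Each is connected and has at least $m$ nodes, and deleting its center leaves components with fewer than $m$ nodes. We call these components, and also the singleton center, the \emph{twigs} of the region. In each region choose a \emph{core}, a connected set of exactly $m$ nodes that contains the center.

Suppose that the means of two cores differ by more than $\eta/4$. Join the two cores by a path of $T$. The resulting connected set $S$ has at most $2m+4M\le6M$ nodes, and $\Var_S(x)\ge m\eta^2/64$ by~\eqref{eq:two}. Take $\tau=\{S\}$ and $s(S)=m$.

Otherwise, let $t$ be the mean of one core. All core means are then within $\eta/4$ of $t$. Mark exactly $m$ nodes with $|x(v)-t|\ge\eta$. Call a twig \emph{high} if its mean exceeds $t+3\eta/4$, \emph{low} if its mean is below $t-3\eta/4$, and \emph{central} otherwise. The twigs partition $T$, so those of some one type contain at least $m/3$ marked nodes.

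If this type is central, let $\tau$ consist of the central twigs that contain marked nodes, and let $s(S)$ count the marked nodes of $S$. Each of them differs from the mean of $S$ by at least $\eta/4$. Hence $\Var_S(x)\ge s(S)\eta^2/16$.

Suppose that the type is high; the low case is symmetric. Consider a region whose high twigs contain $s\ge1$ marked nodes. Collect its high twigs one at a time until their union $Y$ has at least $s$ nodes. Then $|Y|\le2m$. If $Q$ is the core of the region, $S=Q\cup Y$ is connected and has at most $3m$ nodes. Moreover, $\bar x_Y-\bar x_Q\ge\eta/2$ and $|Q|=m\ge s$. So~\eqref{eq:two} gives $\Var_S(x)\ge s\eta^2/16$. Put $s(S)=s$. Taking one such set from each of these regions gives the required packing.
\end{proof}

\subsection{Combining the scales}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
We first prove that
\begin{equation}\label{eq:six}
I_{6M}(x)\ge\frac{R_M(x)}{C\log^2M}.
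\end{equation}
Fix an $M$-overlay that attains $R_M(x)$. Say that a path has \emph{scale} $j\in\mathbb Z$ if its end values differ by an amount in $[2^j,2^{j+1})$, and let $\Phi_j$ be the total weight of such paths. Only finitely many $\Phi_j$ are positive, and $R_M(x)\le4\sum_j4^j\Phi_j$.

Fix $j$ with $\Phi_j>0$, and write $\delta=2^j$. For a shift $\sigma\in\{0,\delta/2,\dots,5\delta/2\}$, define
\[
A=\{v:(x(v)-\sigma)\bmod3\delta\in[0,\delta/2)\},\qquad B=\{v:(x(v)-\sigma)\bmod3\delta\in[\delta,5\delta/2)\}.
\]
The lower end of a path of scale $j$ lies in $A$ for exactly one of the six shifts, and its upper end then lies in $B$. So we can choose $\sigma$ such that paths of total weight at least $\Phi_j/6$ join $A$ to $B$.

Values on $A$ and values on $B$ differ by at least $\delta/2$. Hence, for each $t\in\R$, either all values on $A$ or all values on $B$ are at distance at least $\delta/4$ from $t$. Every tree from Proposition~\ref{prop:trees} therefore satisfies the hypothesis of Lemma~\ref{lem:chop} with $\eta=\delta/4$. Applying the lemma in each tree, we obtain a $6M$-packing $\tau_j$. Give $S\in\tau_j$ the \emph{gain} $g_j(S)=4^js(S)$. Then
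\[
4^j\le g_j(S)\le4^jM,\qquad\Var_S(x)\ge2^{-10}g_j(S),\qquad\sum_{S\in\tau_j}g_j(S)\ge\frac{4^j\Phi_j}{C\log M}.
\]

Put $L=\lceil\log_2(4M)\rceil$. Retain the scales in one residue class modulo $L$ that carries at least a fraction $1/L$ of the total gain. Go through these scales in decreasing order, and keep a cluster if it is disjoint from all clusters kept earlier. A kept cluster $S$ of scale $j$ meets at most $6M$ clusters of each lower scale. The clusters that it excludes therefore have total gain at most
\[
6M^2\sum_{i\ge1}4^{j-iL}\le\frac{6M^2}{16M^2-1}\,4^j\le g_j(S).
\]
Thus the kept clusters form a $6M$-packing with at least half of the retained gain. This proves~\eqref{eq:six}.

If $M\ge12$, apply~\eqref{eq:six} with $M'=\lfloor M/6\rfloor\ge M/12$ in place of $M$. Lemma~\ref{lem:rescale} gives $R_{M'}(x)\ge R_M(x)/C$, and the theorem follows.

If $M<12$, Lemma~\ref{lem:rescale} gives $R_2(x)\ge R_M(x)/C$. Choose a matching greedily, in decreasing order of $(x(u)-x(v))^2$. Every edge meets a chosen edge whose squared difference is at least as large. In a $2$-overlay, the edges that meet a given edge have total weight at most $2$. Hence the squared differences on the matching sum to at least $R_2(x)/2$, and $I_M(x)\ge I_2(x)\ge R_2(x)/4$.
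\end{proof}

\section{Convergence of Parallel Block Gossip}\label{sec:convergence}

Theorem~\ref{thm:rounding} finds a good packing for a known vector. The next lemma gives one distribution that is good for all vectors. Its method comes from the case $M=2$ treated in~\cite{otz,klt,jpv}.

\begin{lemma}\label{lem:dimension}
If $I_M(x)\ge\kappa\Var(x)$ for all $x:\V\to\R$, then $\gamma_M\ge\kappa/(21\log b_M)$.
\end{lemma}

\begin{proof}
Let $\ve X$ range over the positive semidefinite matrices with $\tr\ve X=1$ and $\ve X\ve 1=\ve 0$. The minimax theorem gives $\gamma_M=\min_{\ve X}\max_\tau\tr(\ve X\ve P_\tau)$. Write a minimizer as the Gram matrix of vectors $f(v)\in\R^n$. Then $\Var(f)=1$ and $\gamma_M=I_M(f)$.

Put $b=b_M$, and call a pair of distinct nodes \emph{close} if their distance is at most $M-1$. Fix a shortest path for each close pair. Each such path has at most $\min\{M,b\}$ nodes, and each node lies on at most $b^2$ of the paths. Greedy coloring therefore splits the paths into at most $b^3$ $M$-packings. The variance of $f$ on a path is at least half the squared distance between its end values. Hence
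\begin{equation}\label{eq:close}
\sum_{\{u,v\}\text{ close}}\norm{f(u)-f(v)}^2\le2b^3I_M(f).
\end{equation}

Let $x(v)=\langle\xi,f(v)\rangle$, where $\xi$ is a standard Gaussian vector. Then $\E\Var(x)=1$. Put $a=12\log b$. Any two nodes of a cluster are close, so~\eqref{eq:var} gives
\[
I_M(x)\le aI_M(f)+\sum_{\{u,v\}\text{ close}}\Big((x(u)-x(v))^2-a\norm{f(u)-f(v)}^2\Big)_+ .
\]
For a standard real Gaussian $\zeta$, the inequality $y_+\le4e^{y/4-1}$ and the identity $\E e^{\zeta^2/4}=\sqrt2$ give $\E(\zeta^2-a)_+\le3e^{-a/4}=3b^{-3}$. Taking expectations and using~\eqref{eq:close}, we obtain
\[
\kappa\le\E I_M(x)\le(12\log b+6)I_M(f)\le21\gamma_M\log b .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:route}
Let $r_S\ge0$ be weights on connected sets of at most $M$ nodes, with $\sum_{S\ni v}r_S\le1$ for all $v$. Then $\sum_Sr_S\ve P_S=\ve L_w$ for some $M$-overlay $w$.
\end{lemma}

\begin{proof}
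Join each pair of nodes of $S$ by a path inside $S$, with weight $r_S/|S|$. The identity follows from~\eqref{eq:var}. At each of its nodes, $S$ contributes at most $r_S$ to the end load and at most $r_S(|S|-1)/2$ to the congestion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Lemma~\ref{lem:route} with $r_S$ equal to the probability that $S\in\tau$. For the lower bound, note that $R_M(x)\ge\rho_M\Var(x)$ for all $x$. Now apply Theorem~\ref{thm:rounding} and Lemma~\ref{lem:dimension}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:async}]
Lemma~\ref{lem:route} gives $\lambda\le\rho_M$, so (1) follows from Theorem~\ref{thm:main}. Lemma~\ref{lem:rescale} gives $\rho_K\le20(K/M)^2\rho_M$. With Theorem~\ref{thm:main}, this proves the upper bound in (2).

For the lower bound, let $w$ attain $\rho_M$, and put $t=\lfloor K/M\rfloor$. Consider the walk that, from a node $u$, crosses a path $\pi$ with end $u$ with probability $w_\pi/2$, and otherwise stays at $u$. Its transition matrix $\ve W=\ve I-\ve L_w/2$ is symmetric, stochastic and positive semidefinite. Start mass $1/2$ at every node and run $t$ steps. Discard the trajectories whose two ends coincide, and erase the loops of the others.

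This gives weighted paths with at most $tM$ nodes, end load at most $1$, and energy matrix $\ve I-\ve W^t$. In each step, mass $w_\pi/2$ crosses $\pi$, so the congestion is at most $tM/2$. We have built a $K$-overlay, and so
\[
\rho_K\ge1-(1-\rho_M/2)^t\ge\tfrac12\min\{1,t\rho_M/2\}.
\]
Since $t\ge K/(2M)$, Theorem~\ref{thm:main} completes the proof.
\end{proof}

It remains to justify measuring all value-independent schedules by $\gamma_M$. The inequality~\eqref{eq:gao} below is Gao's quantum union bound~\cite{gao}; see also~\cite{ov}. We include a short proof.

\begin{proposition}\label{prop:oblivious}
Let $\tau_1,\dots,\tau_k$ be random $M$-packings with any joint law that does not depend on the initial values. Then some nonconstant $\ve c$ satisfies
\[
\E\norm{\ve c_k-\ve c^*}^2\ge(1-4k\gamma_M)\norm{\ve c-\ve c^*}^2 .
\]
\end{proposition}

\begin{proof}
Let $\ve c\perp\ve 1$, and put $\ve y_i=\ve P_{\tau_i}\ve c_{i-1}$. Then $\ve c-\ve c_k=\sum_i\ve y_i$, and the total decrease $\Delta=\norm{\ve c}^2-\norm{\ve c_k}^2$ equals $\sum_i\norm{\ve y_i}^2$. Also
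\[
\Delta\le2\langle\ve c,\ve c-\ve c_k\rangle=2\sum_i\langle\ve P_{\tau_i}\ve c,\ve y_i\rangle\le2\Delta^{1/2}\Big(\sum_i\norm{\ve P_{\tau_i}\ve c}^2\Big)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:gao}
\Delta\le4\sum_i\ve c^\top\ve P_{\tau_i}\ve c .
\end{equation}
The matrix $\frac1k\sum_i\E\,\ve P_{\tau_i}$ is the mean projection of a distribution on $M$-packings. It therefore has an eigenvector in $\ve 1^\perp$ with eigenvalue at most $\gamma_M$. Take $\ve c$ to be this eigenvector, and take expectations in~\eqref{eq:gao}.
\end{proof}

\section{Cluster Size and Vertex Expansion}\label{sec:expansion}

By Theorem~\ref{thm:rounding}, we may ignore disjointness. It is enough to construct an overlay of large energy for each vector.

\begin{lemma}\label{lem:expansion}
There is an integer $2\le K\le16/\psi$ such that $R_K(x)\ge\Var(x)/10$ for all $x:\V\to\R$.
\end{lemma}

\begin{proof}
Put $h=1+1/\psi$, $q=\lceil4h\rceil$ and $K=q+1$. Since $\psi\le2$, we have $K\le6+4/\psi\le16/\psi$.

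Subtract a median from $x$, and change its sign if necessary. We may then assume that $A=\{v:x(v)>0\}$ has at most $n/2$ nodes, and that $y=\max\{x,0\}$ satisfies $\norm y^2\ge\Var(x)/2$. Let $B=\V\setminus A$.

We claim that $\G$, with each edge directed both ways, has a flow from $A$ to $B$ of capacity $h$ and value $|A|$. Let $(A_0,B_0,Z)$ be admissible in~\eqref{eq:mincut}. Let $S_A$ be the union of the components of $\G-Z$ that meet $A\setminus A_0$, and define $S_B$ likewise. These two sets are disjoint, and their boundaries lie in $Z$. If $|S_A|\le n/2$, then $|S_A|\le|Z|/\psi$, so
\[
|A|\le|A_0|+|Z|+|S_A|\le|A_0|+h|Z| .
\]
Otherwise $|S_B|\le n/2$, and in the same way $|A|\le|B|\le|B_0|+h|Z|$. This proves the claim.

Decompose the flow into simple paths, discarding cycles. Keep the paths with at most $K$ nodes. Replace each longer path $v_0v_1\cdots$ by its $q$ initial segments $v_0\cdots v_i$, $1\le i\le q$, which share its weight equally. Each node of $A$ still starts total weight $1$. The new segments end at any given node with total weight at most $h/q\le1/4$, and the unchanged paths end in $B$, where $y=0$.

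For a path from $u$ to $v$ we have
\[
(x(u)-x(v))^2\ge(y(u)-y(v))^2\ge\tfrac12y(u)^2-y(v)^2 .
\]
The total energy is therefore at least $\frac12\norm y^2-\frac14\norm y^2=\frac14\norm y^2$. The end load is at most $5/4$, and the congestion is at most $h\le K$. Multiplying all weights by $4/5$ gives a $K$-overlay with energy at least $\norm y^2/5\ge\Var(x)/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheeger}]
Take $K$ from Lemma~\ref{lem:expansion}. If $M\ge K$, every $K$-overlay is an $M$-overlay. If $M<K$, apply Lemma~\ref{lem:rescale}. In both cases $R_M(x)\ge\min\{1,M\psi\}^2\Var(x)/C$. Theorem~\ref{thm:rounding} and Lemma~\ref{lem:dimension} give the lower bound.

For the upper bound, $\gamma_M\le1$ is clear. Let $U$ attain the minimum that defines $\psi$, and let $x$ be its indicator, so that $\Var(x)\ge|U|/2$. A cluster on which $x$ is nonconstant contains a node of $\partial U$, and its variance is at most $M/4$. Thus $I_M(x)\le M\psi|U|/4$, and $\gamma_M\le I_M(x)/\Var(x)\le M\psi/2$.
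\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
For (1), apply Theorem~\ref{thm:cheeger} and~\eqref{eq:rate} with cluster size $\max\{2,\lceil1/\psi\rceil\}$, which is at most $\min\{M,n\}$.

For (2), let $\ve c$ be the indicator of the set $U$ above. All values stay in $[0,1]$. A cluster with $i$ nodes in $U$ and $j$ nodes outside lowers the sum over $U$ by at most $ij/(i+j)\le M/4$. In each round, at most $|\partial U|=\psi|U|$ clusters have $ij>0$. Hence
\[
\langle\ve c_k-\ve c^*,\ve c-\ve c^*\rangle=\sum_{v\in U}\ve c_k(v)-\frac{|U|^2}n\ge\norm{\ve c-\ve c^*}^2-\frac{kM\psi|U|}4\ge\Big(1-\frac{kM\psi}2\Big)\norm{\ve c-\ve c^*}^2 .
\]
The claim follows from Cauchy--Schwarz.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Paths and stars}

The path and the star on $n$ nodes both have $\psi=1/\lfloor n/2\rfloor$, but they lie at opposite ends of Theorem~\ref{thm:cheeger}.

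On the path, take $x(i)=i$. An interval of $s$ nodes has variance $s(s^2-1)/12$. So for $M\le n$,
\[
\gamma_M\le\frac{M^2-1}{n^2-1}\le\Big(\frac Mn\Big)^2 .
\]
The square in the lower bound of Theorem~\ref{thm:cheeger} is therefore necessary.

On the star, let $3\le M\le n$, and average the center with $M-1$ uniformly chosen leaves. Each pair of nodes lies in this cluster with probability at least $\frac{(M-1)(M-2)}{(n-1)(n-2)}$. By~\eqref{eq:var},
\[
\gamma_M\ge\frac nM\cdot\frac{(M-1)(M-2)}{(n-1)(n-2)}\ge\frac{2M}{9n}.
\]
So the upper bound is attained up to a constant factor.

\subsection{Square lattice}

On the $s\times s$ lattice, call the union of a row and a column a \emph{cross}. It has $M=2s-1$ nodes. If each cross is activated at rate $1/(2s)$, every node takes part at rate at most $1$. Every pair of nodes lies in at least two crosses, so~\eqref{eq:var} shows that this asynchronous protocol has gap at least $1/2$.

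Any two crosses intersect. A packing of crosses thus has $\tr\ve P_\tau\le M-1$, and any distribution on such packings has gap at most $(M-1)/(n-1)=2/(s+1)$. Merely rescheduling the given clusters can therefore lose a factor of order $M$, and Corollary~\ref{cor:async}(1) must be allowed to change them. Here, choosing all rows or all columns with equal probability restores the gap $1/2$.

\subsection{Hypercube}

On $\{0,1\}^p$ we have $\psi=\Theta(p^{-1/2})$ by Harper's theorem~\cite{harper}. Let $f$ be the inclusion into $\R^p$. Then $\Var(f)=np/4$, while~\eqref{eq:var} gives $\Var_S(f)\le M|S|/2$ for every cluster. Hence $\gamma_M\le2M/p$. For $M=O(1/\psi)$ this is $O(1/\sqrt{\log n})$. Some logarithmic factor is therefore necessary in Theorem~\ref{thm:cheeger} and in Corollary~\ref{cor:rounds}(1).

\section{Conclusions}

We have determined, within a factor $O(\log^3n)$, the best spectral gap of block gossip with disjoint connected clusters of a given size, on every connected network. The answer is a routing quantity in which disjointness plays no role. Up to polylogarithmic factors, clusters of size $1/\psi$ are necessary and sufficient for halving the error in polylogarithmically many rounds.

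We do not know whether any logarithmic loss is necessary in Theorem~\ref{thm:main} or Theorem~\ref{thm:rounding}. We also do not know whether clusters of size $(\log n)^{O(1)}/\psi$ always give a constant gap. A third question is whether the nodes can find good clusters by a local procedure.

\end{document}
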